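# Sensor Transients Speed Up Global Extremum Seeking for MISO Hammerstein Systems with Convex Objectives

Claude

*Autonomous unpublished manuscript*

This paper studies global extremum seeking control (ESC) for discrete-time multi-input single-output (MISO) Hammerstein systems. Several unknown convex Lipschitz objectives on an $m$-dimensional cube are observed through one stable linear sensor with i.i.d. noise. Steady-state gains of both signs can make the resulting cost nonconvex. We show that the sensor's transients can then make the global minimum easier to find than an instantaneous sensor would. Suppose the gains are nonzero and of both signs, the noise is Gaussian, and $m$ is fixed. Up to logarithmic factors, the minimax excess cost after $T$ samples is $T^{-2/(m+4)}$ if some linear combination of the Markov parameters is entrywise positive. Otherwise, and in particular for an instantaneous sensor, it is $T^{-1/(m+2)}$. In the first case, one controller that knows only $m$ attains the rate almost surely in time average, and attains $T^{-1/2}$ for piecewise affine objectives, again up to logarithms. For a family of two known first-order lags, we also determine the transition between the two rates as the poles merge.

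*Keywords*: Extremum seeking control; MISO Hammerstein systems; global optimization; difference of convex functions; minimax rates.

## 1. Introduction

ESC tunes a plant from output measurements when no model of its steady-state cost is available. Plant dynamics are usually treated as an obstacle. Perturbation schemes adapt slowly enough for the plant to look static [1, 2], and sampled-data schemes wait for it to settle before passing a measurement to a global optimizer [3]. Faster schemes exist for Hammerstein plants with a single objective [4].

The limits of static global optimization are well understood. For a Lipschitz function of $m$ variables observed in noise, the optimal error after $T$ samples is $T^{-1/(m+2)}$ up to logarithms [5]. With two bounded derivatives it is $T^{-2/(m+4)}$. Sharp rates for all Hölder classes were recently obtained in [6].

Chen, Gao and Tan [7] considered a vector of objectives observed through a scalar dynamic sensor. Their Remark 4 shows that such a sensor can turn convex objectives into a steady-state cost with a saddle point, and they accordingly aim for stationary points. This suggests a question. *If the sensor creates the nonconvexity, can its transients help to overcome it?*

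They can. The objectives cancel in the steady-state cost, so a narrow well may leave no trace a short distance away. They need not cancel in the transient. For the sensors characterized below, a small transient response to a symmetric pair of input steps certifies that every objective is nearly affine between the two inputs.

The benefit of separately observed components is familiar in difference-of-convex programming [8] and composite Bayesian optimization [9]. Here the components are not observed and need not be identifiable. The closest statistical work is [10], which uses second differences to learn one directly observed convex function of one variable, with a nearly parametric rate when it is piecewise linear. Our search cells are functional versions of the Macbeath regions used in [11]. We know of no earlier result in which sensor dynamics improve the minimax exponent of global ESC.

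The contributions, all for convex Lipschitz objectives and fixed $m$, are the following.

1. We classify the stable sensors with nonzero gains of both signs. Under Gaussian noise only two minimax exponents occur, and a linear feasibility test on the Markov parameters decides between them.
2. For the favorable class, we give a controller that needs no sensor model and tolerates any i.i.d. noise of finite variance. Its guarantee covers the cost of the inputs actually applied. For piecewise affine objectives its exponent is $1/2$, whereas the other sensors remain at $1/(m+2)$.
3. We prove a lower bound that is uniform over nearly instantaneous sensors. A matching upper bound on the final error, up to logarithms, holds when a suitable combination of step responses is known.

Section 2 states the problem and Section 3 describes the controller. Section 4 proves the upper and lower bounds, Section 5 gives examples, and Section 6 concludes. The supporting lemmas are in the appendix.

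## 2. Problem Formulation

### 2.1. *MISO Hammerstein systems with convex objectives*

Following [7], consider

$$x_k=Ax_{k-1}+BJ(u_{k-1}),\qquad y_k=Cx_k,\qquad z_k=y_k+e_k, \tag{1}$$

where $u_k\in U=[-1,1]^m$, $J=[J_1,\dots,J_l]^\top$, $x_k\in\mathbb R^n$ and $z_k\in\mathbb R$. A controller chooses $u_k$ from $z_1,\dots,z_k$ and, possibly, randomization independent of the noise.

**Assumption 1.** Each $J_i$ is convex and Lipschitz on $U$. Lipschitz constants refer to $\|\cdot\|_\infty$.

**Assumption 2.** The spectral radius of $A$ is less than one.

**Assumption 3.** The noises $e_k$ are i.i.d. with finite variance.

The Markov parameters, step responses and steady-state gain are the row vectors

$$h_j=CA^jB,\qquad S_t=\sum_{j<t}h_j,\qquad G=[g_1,\dots,g_l]=\sum_{j\ge0}h_j .$$

Put $x_{\rm ss}(u)=(I-A)^{-1}BJ(u)$ and

$$Q=GJ,\qquad Q^*=\min_UQ,\qquad \Gamma=Q-Q^*.$$

**Assumption 4.** The entries of $G$ are nonzero, and both signs occur.

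**Remark 1.** Assumption 4 is needed only for the lower bounds. If all gains have the same sign, then $Q$ is convex or concave.

### 2.2. *Revealing and masking sensors*

Call the sensor **masking** if some nonzero entrywise nonnegative vector $d$ satisfies $h_jd=0$ for all $j$. Call it **revealing** otherwise. By the Cayley–Hamilton theorem and Gordan's alternative, it is revealing exactly when some linear combination of $h_0,\dots,h_{n-1}$ is entrywise positive.

Under Assumption 4, define its **contrast** by

$$\nu=\min\Big\{\sum_{j\ge0}|h_jd|:\ d\ge0,\ \|d\|_1=1,\ Gd=0\Big\}. \tag{2}$$

Then $\nu>0$ exactly when the sensor is revealing.

**Remark 2.** The positive-gain assumption of [7] requires $G$ itself to be positive. A revealing sensor needs only some positive combination, which the controller need not know. Under Assumption 4, the instantaneous sensor $y_k=GJ(u_{k-1})$ is masking.

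**Control objective:** Make the average excess cost

$$R_T=\frac1T\sum_{k=0}^{T-1}\Gamma(u_k)$$

small. Summing (1) gives $T^{-1}\sum_{k=1}^Ty_k-Q^*=R_T+O(1/T)$, so $R_T$ also measures the actual output.

We also consider the error $\Gamma(\hat u_T)$ of a recommendation $\hat u_T\in U$ made at time $T$. Recommending a uniformly chosen past input gives $\mathrm E\Gamma(\hat u_T)=\mathrm ER_T$. Thus upper bounds on $R_T$, and lower bounds on the recommendation error, apply to both criteria.

## 3. ESC Using Shaped Step Dithers

The controller has a horizon $T\ge3$ and an integer parameter $\kappa\ge2$. Corollary 2 removes both.

**Condition 1.** Each of $\sum_i\operatorname{Lip}(J_i)$, $\operatorname{Var}(e_1)$ and $\sum_j\|h_j\|_\infty$ is at most $\kappa$, where $\|h_j\|_\infty$ is the largest absolute entry. Moreover,

$$|CA^t(x_k-x_{\rm ss}(u))|\le\kappa e^{-t/\kappa}$$

for all $t,k\ge0$, all $u\in U$ and all input sequences in $U$.

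**Condition 2.** For all $d\ge0$, $\ \max_{1\le t\le\kappa}|S_td|\ge\|d\|_1/\kappa$.

Under Assumptions 1–3, Condition 1 holds for all large $\kappa$. For a revealing sensor, so does Condition 2, by compactness of the simplex.

We write $f\lesssim g$ for $f\le(\kappa\ln T)^Kg$, where $K$ depends only on $m$.

### 3.1. *Measuring curvature from transients*

Let $\Phi=\sum_iJ_i$ and $\Delta_wf(a)=f(a+w)+f(a-w)-2f(a)$. Define

$$M_\eta(a)=\{w:\ a\pm w\in U,\ \Delta_w\Phi(a)\le\eta\}.$$

This set is convex and symmetric, and $M_{s\eta}(a)\subseteq sM_\eta(a)$ for $s\ge1$. Since $\Delta_wJ(a)\ge0$ entrywise, Condition 1 gives

$$|\Delta_wQ(a)|\le\kappa\,\Delta_w\Phi(a),\qquad \operatorname{Lip}(Q)\le\kappa^2. \tag{3}$$

Set $L=\lceil48\ln T\rceil$ and $D=\kappa L$. A **trial** at $(a,w)$, begun at time $k$, applies $a,\ a+w,\ a,\ a-w$ for $D$ samples each. It records $Z_0=z_{k+D}$ and

$$Z_t=(z_{k+D+t}-z_{k+D})+(z_{k+3D+t}-z_{k+3D}),\qquad 1\le t\le\kappa .$$

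A **batch of accuracy** $\eta\in\{1,\frac12,\frac14,\dots\}$ consists of $L$ consecutive groups of $64\kappa\eta^{-2}$ such trials. It returns the medians $\bar Z_t$ of the group means, as in [12]. Its duration is $N\eta^{-2}$, where $N=256\kappa^2L^2\lesssim1$.

A **test of $w$ at $a$ with tolerance** $\varepsilon=2^{-p}$ rejects at once unless both $a+w$ and $a-w$ lie in $U$. Otherwise it runs batches of accuracy $\eta=1,\frac12,\dots,\varepsilon$, and rejects as soon as

$$\max_{1\le t\le\kappa}|\bar Z_t|>2\eta .$$

If this never happens, it accepts.

### 3.2. *Shaping the dither*

Let

$$\Xi=\{\xi\in(3m\kappa^2)^{-1}\mathbb Z^m:\ \|\xi\|_\infty=2\}.$$

Given a center $a$ and a tolerance $\varepsilon$, start from the $m\times m$ matrix $V=(2\kappa^2T)^{-1}I$. Test the vectors $V\xi$, $\xi\in\Xi$, in a fixed order. When one is accepted, substitute it for the first column $i$ with $|\xi_i|=2$, and begin a new pass. Stop when a whole pass accepts nothing. This determinant-doubling exchange adapts the barycentric spanner construction of [13].

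Let $P(a)$ be the convex hull of the final columns and their negatives. The **cell** of $a$ is $a+\frac12P(a)$.

### 3.3. *Search with elimination*

The initial candidate set is

$$X_0=\{u\in T^{-1}\mathbb Z^m:\ \|u\|_\infty\le1-1/T\}.$$

Stage $p=0,1,\dots$ uses $\varepsilon=2^{-p}$ and has two steps.

1. While some point of $X_p$ lies in no cell of this stage, take the lexicographically first such point $a$. Run a batch of accuracy $\varepsilon$ at $(a,0)$, set $q(a)=\bar Z_0$, and construct the cell of $a$.
2. Keep the cells with $q(a)\le\min q+6\kappa^2\varepsilon$, the minimum being over the centers of this stage. Let $X_{p+1}$ consist of the points of $X_p$ in kept cells.

The algorithm is stopped at time $T$. Its **cube variant** omits the shaping and uses the cells $\{u\in U:\|u-a\|_\infty\le\varepsilon\}$.

## 4. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–3 and Condition 1 hold. The following bounds hold with probability at least $1-T^{-3}$, and also in expectation.*

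*(a) Under Condition 2, the algorithm achieves $R_T\lesssim T^{-2/(m+4)}$.*

*(b) If, in addition, $\Phi$ is a maximum of $r$ affine functions, it achieves $R_T\lesssim(r^{m+1}/T)^{1/2}$.*

*(c) With or without Condition 2, the cube variant achieves $R_T\lesssim T^{-1/(m+2)}$.*

**Proof.** We work on the event of Lemma A.1. Its complement contributes at most $2\kappa^2T^{-3}$ to $\mathrm ER_T$. A completed batch of accuracy $\varepsilon$ forces $\varepsilon\ge T^{-1/2}$.

*Tests and cells.* Put $\delta=\max_{1\le t\le\kappa}|S_t\Delta_wJ(a)|$. Conditions 1 and 2 give

$$\kappa^{-1}\Delta_w\Phi(a)\le\delta\le\kappa\,\Delta_w\Phi(a). \tag{4}$$

A completed test accepts if $\delta\le\varepsilon$, and acceptance implies $\delta\le3\varepsilon$. Therefore

$$w\in M_{\varepsilon/\kappa}(a)\ \Longrightarrow\ w\text{ is accepted}\ \Longrightarrow\ w\in M_{3\kappa\varepsilon}(a). \tag{5}$$

By Lemmas A.2 and A.3, every point $u$ in the cell of $a$ satisfies

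$$\Gamma(a)\le2\Gamma(u)+3\kappa^2\varepsilon,\qquad \Gamma(u)\le2\Gamma(a)+3\kappa^2\varepsilon. \tag{6}$$

For the cube variant, (6) follows directly from (3).

*Elimination.* Let $u^\sharp$ minimize $Q$ on $X_0$, so that $\Gamma(u^\sharp)\le\kappa^2/T$. We claim that every stage reached satisfies

$$u^\sharp\in X_p,\qquad \Gamma\le54\kappa^22^{-p}\ \text{ on }X_p. \tag{7}$$

This is clear for $p=0$. Suppose it holds for a completed stage $p$, and let $a^\sharp$ be the center of a cell containing $u^\sharp$. By (6), $\Gamma(a^\sharp)\le5\kappa^2\varepsilon$. Differences of $q$ have error at most $2\varepsilon\le\kappa^2\varepsilon$, so this cell is kept. Every kept center has $\Gamma\le12\kappa^2\varepsilon$. Using (6) again, every point in a kept cell has $\Gamma\le27\kappa^2\varepsilon$. This proves (7).

*Cost of one center.* A full batch of accuracy $\eta$ at $(a,w)$ contributes

$$N\eta^{-2}\big(\Gamma(a)+\tfrac14\Delta_wQ(a)\big) \tag{8}$$

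to $TR_T$. An interrupted batch contributes no more, since $\Gamma\ge0$.

Within a test, a batch with $\eta<1$ starts only after the batch of accuracy $2\eta$ has passed. Then $\delta\le6\eta$, and (3) and (4) give $|\Delta_wQ(a)|\le6\kappa^2\eta$. The last inequality also holds for $\eta=1$, by the Lipschitz bound. With (7) and (8), each batch of the stage therefore costs $\lesssim1/\eta\le1/\varepsilon$. Summing over the dyadic accuracies and using Lemma A.2, a center whose first batch is completed costs $\lesssim1/\varepsilon$ in total.

At most one center has its first batch interrupted. It costs at most $54\kappa^2\varepsilon\min\{T,N\varepsilon^{-2}\}\lesssim\sqrt T$.

*Number of centers.* Let $n_p$ count the other centers of stage $p$. Each uses at least $\varepsilon^{-2}$ samples, so $n_p\le T\varepsilon^2$, and at most $1+\log_2T$ stages have $n_p>0$. If also $n_p\lesssim H\varepsilon^{-s}$ with $H\ge1$ and $s\ge0$, these centers cost

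$$\lesssim\min\{H\varepsilon^{-s-1},\,T\varepsilon\}\le H^{1/(s+2)}T^{(s+1)/(s+2)}.$$

Hence $R_T\lesssim(H/T)^{1/(s+2)}$.

By Lemma A.2, a center $a'$ chosen after $a$ in the same stage satisfies $a'-a\notin(8m)^{-1}M_{\varepsilon/\kappa}(a)$. Lemma A.4 gives $(H,s)=(1,m/2)$ in case (a) and $(H,s)=(r^{m+1},0)$ in case (b). In case (c), the centers are $\varepsilon$-separated, so $(H,s)=(1,m)$. □

**Corollary 2.** *Run the algorithm on consecutive blocks $j=2,3,\dots$, with horizon $2^j$ and $\kappa=j$ on block $j$. This controller depends only on $m$. For every system satisfying Assumptions 1–3 with a revealing sensor, and every $x_0$,*

$$R_T=O\big(T^{-2/(m+4)}\ln^KT\big)\quad\text{a.s.},$$

*where $K$ depends only on $m$. If the objectives are piecewise affine, then $R_T=O(T^{-1/2}\ln^KT)$ a.s.*

**Proof.** Conditions 1 and 2 hold on all sufficiently late blocks, whatever the state at the start of the block. The failure probabilities $2^{-3j}$ are summable. Apply the Borel–Cantelli lemma and sum the block costs, bounding a partial block by the full one. □

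**Remark 3.** It follows that the fraction of time spent outside any neighborhood of the global minimizers tends to zero. The input itself need not converge, because each restart explores $U$ again.

For the lower bounds, let $\mathcal J$ be the class of objective vectors satisfying Assumption 1 with $\sum_i\operatorname{Lip}(J_i)\le1$ and $|J_i|\le1$. Define

$$\varphi_T(\nu)=\begin{cases}T^{-1/(m+2)},&\nu^2T\le1,\\[2pt] \big(\nu^{m/(m+2)}T\big)^{-2/(m+4)},&\nu^2T\ge1.\end{cases} \tag{9}$$

This function is continuous and nonincreasing in $\nu$.

**Theorem 3.** *Let Assumptions 2 and 4 hold, with $\sum_j\|h_j\|_\infty\le\kappa$ and $\min_i|g_i|\ge1/\kappa$. Let the noise be i.i.d. $\mathcal N(0,1)$. There is $c=c(m,\kappa)>0$ such that every controller, even one that knows $(A,B,C,x_0)$, satisfies*

$$\sup_{J\in\mathcal J}\mathrm E\,\Gamma(\hat u_T)\ge c\,\varphi_T(\nu).$$

*For a masking sensor, the bound also holds over the piecewise affine members of $\mathcal J$ for which $\Phi$ has at most $4m$ pieces.*

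**Proof.** Let $d$ attain (2). Obtain $d^-$ from $d$ by setting to zero the entries with $g_i>0$. Since $Gd=0$,

$$\gamma:=-Gd^-=\tfrac12\sum_i|g_i|d_i\ge\frac1{2\kappa}.$$

For a constant $c_1\le1/2$ chosen below, put

$$\bar\nu=\max\{\nu/\kappa,T^{-1/2}\}\le1,\qquad \alpha=c_1(\bar\nu^2T)^{-1/(m+4)},\qquad \beta=\bar\nu^{2/(m+2)}\alpha .$$

Then $\beta\le\alpha\le1/2$ and $\alpha\beta=c_1^2\varphi_T(\bar\nu)\ge c_1^2\varphi_T(\nu)$. With $\|\cdot\|$ the Euclidean norm, define

$$\psi(v)=-(\alpha-\|v\|)_+^2,\qquad b(v)=2\alpha(\beta-\|v\|)_+ .$$

For $c_0=1/(8m)$ and $a\in U$, let

$$J^{\circ}(u)=c_0d\|u\|^2,\qquad J^a(u)=J^{\circ}(u)+c_0d\,\psi(u-a)+c_0d^-b(u-a).$$

To check convexity, write $\|v\|^2+\psi(v)=f(\|v\|)$. Here $f(s)=2\alpha s-\alpha^2$ for $s\le\alpha$, and $f(s)=s^2$ beyond. This function is convex and increasing, and

$$f(\|v\|)+b(v)=\max\{f(\|v\|),f(\beta)\}.$$

Each component of $J^a$ is a nonnegative multiple of one of these two convex functions of $v=u-a$, plus an affine function. The choice of $c_0$ puts $J^a$ in $\mathcal J$. Its steady-state cost is $-c_0\gamma\,b(u-a)$.

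Let $\mathrm P_\circ$ and $\mathrm P_a$ be the laws of the randomization and $z_1,\dots,z_T$ under $J^\circ$ and $J^a$. The chain rule for relative entropy and Young's convolution inequality give

$$\begin{aligned}\mathrm{KL}(\mathrm P_\circ\|\mathrm P_a)&=\tfrac12\mathrm E_\circ\sum_{k=1}^T\Big(\sum_{j<k}h_j(J^a-J^\circ)(u_{k-1-j})\Big)^2\\&\le\mathrm E_\circ\sum_{k<T}\big[\nu^2\psi(u_k-a)^2+\kappa^2b(u_k-a)^2\big].\end{aligned}$$

Draw $a$ uniformly from $U$. A ball of radius $s$ has probability at most $s^m$, so the average divergence is at most

$$T\big(\nu^2\alpha^{m+4}+4\kappa^2\alpha^2\beta^{m+2}\big)\le5\kappa^2c_1^{m+4}.$$

Choose $c_1$ to make this at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. The average of $\mathrm P_\circ(\|\hat u_T-a\|\le\beta/2)$ is also at most $1/4$. Hence some $a$ has $\mathrm P_a(\|\hat u_T-a\|>\beta/2)\ge1/2$. On this event $\Gamma(\hat u_T)\ge c_0\gamma\alpha\beta$, which proves the first claim.

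For a masking sensor, take instead $J^\circ=0$, $\beta=c_1T^{-1/(m+2)}$ and

$$J^a(u)=c_0d\|u-a\|_\infty+c_0d^-(\beta-\|u-a\|_\infty)_+ .$$

The components are convex, and their sum has at most $4m$ affine pieces. The first term does not affect the output, since $h_jd=0$. The average divergence is therefore at most $\kappa^2T\beta^{m+2}$, and the same argument with $\|\cdot\|_\infty$ applies. □

**Corollary 4.** *Fix $m$, $x_0$ and a sensor satisfying Assumptions 2 and 4, and let the noise be i.i.d. $\mathcal N(0,1)$. Up to constants and powers of $\ln T$, the minimax values of both $\mathrm ER_T$ and $\mathrm E\Gamma(\hat u_T)$ over $\mathcal J$ are*

$$T^{-2/(m+4)}\ \text{ for a revealing sensor},\qquad T^{-1/(m+2)}\ \text{ for a masking sensor}.$$

**Proof.** One value of $\kappa$ serves for all of $\mathcal J$. Combine Theorems 1 and 3. □

**Remark 4.** Differentiability alone does not change these rates. Convolving the $J^a$ with a narrow smooth kernel keeps them in $\mathcal J$ and, for fixed $T$, changes the risk arbitrarily little. A fixed bound on the Hessians is different, since $Q$ then already lies in the second-order class of [6]. The improvement concerns objectives without such a bound.

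The next theorem gives the dependence on weak contrast.

**Theorem 5.** *Let Assumptions 1–3 and Condition 1 hold. Suppose the controller is given $\omega\in(0,1]$ and $\lambda\in\mathbb R^\kappa$ with $\|\lambda\|_1\le1$, such that every entry of $\sum_{t=1}^\kappa\lambda_tS_t$ lies in $[\omega/\kappa,\kappa\omega]$. Then there is a controller with $\mathrm E\Gamma(\hat u_T)\lesssim\varphi_T(\omega)$.*

**Proof.** Let $\Lambda\ge1$ be a power of $\kappa\ln T$, fixed below. Let $\varepsilon$ be the smallest integer power of two that is at least $\Lambda(\omega^2T)^{-2/(m+4)}$. If $\varepsilon>1$, then $\omega^2T\lesssim1$ and Theorem 1(c) suffices. Assume $\varepsilon\le1$, put $s=\omega^{2/(m+2)}$, and work on the event of Lemma A.1. Batch accuracies are rounded down to powers of two.

*Coarse cells.* Modify the test as follows. After the feasibility check, run one batch of accuracy $\omega\varepsilon$, and accept if $\omega^{-1}\sum_t\lambda_t\bar Z_t\le2\varepsilon$. This statistic is within $\varepsilon$ of a number between $\kappa^{-1}\Delta_w\Phi(a)$ and $\kappa\Delta_w\Phi(a)$, so (5) still holds.

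Cover $X_0$ greedily with the resulting cells, without measuring $q$. By Lemmas A.2 and A.4, there are $\lesssim\varepsilon^{-m/2}$ cells, each using $\lesssim(\omega\varepsilon)^{-2}$ samples.

*Fine search.* In each cell $a+\frac12P$, choose at most $(1+4/s)^m$ points $a'$ such that the sets $a'+\frac s4P$ cover the cell. A maximal separated set in the norm with unit ball $P$ will do. Run a batch of accuracy $s\varepsilon$ at each $(a',0)$, and recommend the point with the smallest $\bar Z_0$.

The total number of samples is

$$\lesssim\varepsilon^{-m/2}\big[(\omega\varepsilon)^{-2}+s^{-m}(s\varepsilon)^{-2}\big]=2\omega^{-2}\varepsilon^{-(m+4)/2}\le2T\Lambda^{-(m+4)/2}.$$

The implied factor does not involve $\Lambda$. Choose $\Lambda$ so that the procedure finishes by time $T$.

*Error.* Subtract from $\Phi$ a supporting affine function at $a$. The remainder lies in $[0,3\kappa\varepsilon]$ on $a+P$, because $P\subseteq M_{3\kappa\varepsilon}(a)$. Hence every $a'$ in the cell satisfies $\frac12P\subseteq M_{6\kappa\varepsilon}(a')$. By convexity, $\frac s2P\subseteq M_{6\kappa s\varepsilon}(a')$.

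Some set $a'+\frac s4P$ contains $u^\sharp$, and Lemma A.3 gives $\Gamma(a')\le2\kappa^2/T+6\kappa^2s\varepsilon$. The recommendation is worse by at most $2s\varepsilon$. Finally, $1/T\le s\varepsilon\le2\Lambda\varphi_T(\omega)$. Off the good event, any recommendation has error at most $2\kappa^2$. □

## 5. Examples

The following examples are analytical.

### 5.1. *Splitting a double pole*

Remark 4 of [7] includes the sensor

$$A=0.5I,\qquad B=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix},\qquad C=[3,-2].$$

Here $h_j=2^{-j}[3,1,-2]$ annihilates $d=[2,0,3]^\top$, so the sensor is masking.

Now take $A=\operatorname{diag}(0.5,0.4)$. The gain $G=[6,8/3,-10/3]$ still has both signs, but $(A,C)$ is observable. Thus $h_jd=0$ for all $j$ forces $Bd=0$. For $d\ge0$ this forces $d=0$, so the sensor is revealing.

With three inputs, the minimax exponent over $\mathcal J$ rises from $1/5$ to $2/7$. For piecewise affine objectives, the exponent $1/2$ becomes attainable. The Markov parameters have rank two, so the three objectives still cannot be recovered individually.

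More generally, if $(A,C)$ is observable, the sensor is revealing exactly when the columns of $B$ lie in an open half-space. For independent standard Gaussian columns, Wendel's formula [14] gives this probability as

$$2^{1-l}\sum_{k=0}^{n-1}\binom{l-1}{k}.$$

Slightly more than half as many states as objectives therefore suffice with high probability when $l$ is large.

### 5.2. *Two nearly equal lags*

For $0<\omega\le1/4$, let

$$A=\operatorname{diag}(\tfrac12,\tfrac12-\omega),\qquad B=I-A,\qquad C=[1,-1],\qquad x_0=0,$$

with standard Gaussian noise. Then $Q=J_1-J_2$.

The only vector allowed in (2) is $d=[\frac12,\frac12]^\top$. We have $h_0d=-\omega/2$, $h_jd\ge0$ for $j\ge1$, and $\sum_jh_jd=0$. Hence $\nu=\omega$. Moreover,

$$\tfrac15\big(2S_2-(3-\omega)S_1\big)=\big[\tfrac{\omega}{10},\ \tfrac{\omega}{10}+\tfrac{\omega^2}5\big].$$

Theorems 3 and 5 both apply on $\mathcal J$ with $\kappa=10$. When $\omega$ is known, the minimax recommendation error is therefore $\varphi_T(\omega)$ up to logarithms, uniformly in $\omega$. The transients begin to help when the gap between the poles exceeds about $T^{-1/2}$.

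## 6. Concluding Remarks

For convex Lipschitz objectives with nonzero gains of both signs, a revealing sensor improves the minimax exponent of global ESC as much as a second bounded derivative would. The controller that obtains this improvement does not identify the sensor or the objectives.

The results concern rates in fixed dimension. The constants and logarithmic powers grow with $m$ and have not been optimized. We have not determined whether the transition rate (9) is attainable without knowing $\lambda$, or for the average cost $R_T$.

## Appendix A. Analysis of the Batches and Cells

Throughout, Assumptions 1–3 and Condition 1 hold.

**Lemma A.1.** *With probability at least $1-T^{-3}$, every batch completed by time $T$, with accuracy $\eta$ at $(a,w)$, satisfies*

$$|\bar Z_0-Q(a)-\mathrm Ee_1|\le\eta,\qquad |\bar Z_t-S_t\Delta_wJ(a)|\le\eta\quad(1\le t\le\kappa).$$

**Proof.** For a trial begun at time $k$ and $0\le t\le D$, iterating (1) gives

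$$y_{k+D+t}=Q(a)+S_t\big(J(a+w)-J(a)\big)+CA^{D+t}(x_k-x_{\rm ss}(a)).$$

The second half of the trial has the same form, with $-w$ and starting time $k+2D$. Each remainder is at most $\kappa e^{-L}\le\kappa T^{-48}$. A completed batch has $N\eta^{-2}\le T$, so the remainders in any $Z_t$ total at most $\eta/2$.

The centered noise in $Z_t$ has variance at most $4\kappa$, and different trials use disjoint noise samples. By Chebyshev's inequality, its group mean exceeds $\eta/2$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half the groups with probability at most $e^{-L/8}\le T^{-6}$.

These noise events depend only on the starting time, $\eta$ and $t$, and not on $(a,w)$. There are at most $T^3$ relevant triples, so a union bound completes the proof. □

**Lemma A.2.** *Shaping at $a\in X_0$ uses $\lesssim1$ tests. If $1/T\le\varepsilon\le1$ and the tests satisfy (5), then*

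$$\frac1{4m}M_{\varepsilon/\kappa}(a)\subseteq P(a)\subseteq M_{3\kappa\varepsilon}(a).$$

**Proof.** Each exchange doubles $|\det V|$. The entries of $V$ stay in $[-1,1]$, so there are at most $\log_2(m!(2\kappa^2T)^m)$ exchanges. Also $|\Xi|\lesssim1$. This bounds the number of tests.

Write $M=M_{\varepsilon/\kappa}(a)$. The initial columns lie in $M$, by the Lipschitz bound. By (5) and convexity,

$$P(a)\subseteq M_{3\kappa\varepsilon}(a)\subseteq3\kappa^2M.$$

Suppose the final matrix does not satisfy $M\subseteq V[-4,4]^m$. Scaling an offending vector gives $\zeta$ with $\|\zeta\|_\infty=2$ and $V\zeta\in\frac12M$. Rounding gives $\xi\in\Xi$ with $\|\xi-\zeta\|_1\le1/(6\kappa^2)$. Then $V(\xi-\zeta)\in\frac12M$, so $V\xi\in M$ would have been accepted in the last pass. This contradiction proves $M\subseteq V[-4,4]^m\subseteq4mP(a)$. □

**Lemma A.3.** *If $w\in M_\eta(a)$ and $u=a+w/2$, then $\Gamma(a)\le2\Gamma(u)+\kappa\eta$ and $\Gamma(u)\le2\Gamma(a)+\kappa\eta$.*

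**Proof.** In the identity

$$\Delta_w\Phi(a)=\Delta_{w/2}\Phi(a+w/2)+2\Delta_{w/2}\Phi(a)+\Delta_{w/2}\Phi(a-w/2),$$

all terms are nonnegative, so each is at most $\eta$. Since $\Gamma\ge0$,

$$\begin{aligned}\Gamma(a)&\le\Gamma(a)+\Gamma(a+w)=2\Gamma(u)+\Delta_{w/2}Q(u),\\ \Gamma(u)&\le\Gamma(u)+\Gamma(a-w/2)=2\Gamma(a)+\Delta_{w/2}Q(a).\end{aligned}$$

Now apply (3). □

The first bound below has the order of Dudley's polytope approximation theorem [15] and of the Macbeath packings in [11]. As in Dudley's argument, the proof discretizes position and slope together.

**Lemma A.4.** *Let $\theta=1/(8m)$ and $1/(\kappa T)\le\eta\le1$. Let $Y\subseteq X_0$ be an ordered set such that $a'-a\notin\theta M_\eta(a)$ whenever $a$ precedes $a'$. Then $|Y|\lesssim\eta^{-m/2}$. If $\Phi$ is a maximum of $r$ affine functions, then $|Y|\lesssim r^{m+1}$.*

**Proof.** Set $\Phi=+\infty$ outside $U$. For $a\in X_0$, consider the $\eta$-subdifferential

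$$\Pi(a)=\{p:\ \Phi(u)\ge\Phi(a)+p^\top(u-a)-\eta\ \text{ for all }u\}.$$

It is compact because $a$ is interior to $U$, and it has nonempty interior because $U$ is bounded. By [16, Theorem XI.2.1.1], its support function is

$$\sigma_a(w)=\inf_{t>0}\frac{\Phi(a+tw)-\Phi(a)+\eta}{t}.$$

Define the norm $|w|_a=(\sigma_a(w)+\sigma_a(-w))/\eta$.

*Step 1: separation.* If $|w|_a<1$, there are $t,t'>0$ with

$$\frac{\Phi(a+tw)-\Phi(a)}t+\frac{\Phi(a-t'w)-\Phi(a)}{t'}+\frac\eta t+\frac\eta{t'}<\eta.$$

The first two terms have a nonnegative sum by convexity, so $t,t'>1$. Monotonicity of difference quotients then gives $w\in M_\eta(a)$. Consequently,

$$|a'-a|_a\ge\theta\quad\text{whenever }a\text{ precedes }a'. \tag{A.1}$$

*Step 2: a central slope.* Let $p(a)$ be the centroid of $\Pi(a)$. In each direction, the distance from the centroid of a convex body in $\mathbb R^m$ to a supporting hyperplane is at least $1/(m+1)$ of the width [17, §34]. Taking $t=1$ in the formula for $\sigma_a$ therefore gives

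$$\Phi(a')-\Phi(a)+\eta\ge p(a)^\top(a'-a)+\frac{\eta\,|a'-a|_a}{m+1}.$$

Add the inequality $\Phi(a)-\Phi(a')+\eta\ge p(a')^\top(a-a')$ to obtain

$$\frac{\eta\,|a'-a|_a}{m+1}\le2\eta+(p(a')-p(a))^\top(a'-a). \tag{A.2}$$

*Step 3: labels.* Put $\tau_i=1-|a_i|\ge1/T$. Moving $a$ by $\pm\tau_i$ in coordinate $i$ shows that $|p_i(a)|\le\kappa+\eta/\tau_i$. Give coordinate $i$ one of two kinds of label.

- If $\tau_i\ge\eta/\kappa$, then $|\kappa a_i+p_i(a)|\le3\kappa$. Use the label $\lfloor(\kappa a_i+p_i(a))/\sqrt{\kappa\eta}\rfloor$. If $a$ and $a'$ share it, the inequality $4xy\le(x+y)^2$ gives $(p_i(a')-p_i(a))(a_i'-a_i)\le\eta/4$.
- Otherwise, use the sign of $a_i$ together with $\tau=2^{\lfloor\log_2\tau_i\rfloor}$. If $a$ and $a'$ share this label, then $|a_i'-a_i|\le\tau$. The same product is at most $2\tau(\kappa+\eta/\tau)\le4\eta$.

Each coordinate has $\lesssim\eta^{-1/2}$ labels, so $Y$ splits into $\lesssim\eta^{-m/2}$ classes. By (A.2), any $a,a'$ in one class satisfy $|a'-a|_a\le c_m:=(m+1)(4m+2)$.

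*Step 4: packing.* For a class $Y'$, use the norm $\|w\|_{Y'}=\max_{a\in Y'}|w|_a$. The triangle inequality shows that $Y'$ has diameter at most $2c_m$ in this norm. By (A.1), its points are $\theta$-separated. Comparing volumes gives $|Y'|\le(1+4c_m/\theta)^m$, which proves the first claim.

*Step 5: the piecewise affine case.* Write $\Phi=\max_{i\le r}\ell_i$, discarding pieces that are not active on an open subset of $U$. The remaining pieces are $\kappa$-Lipschitz. Fix $i_0$ and consider the points of $Y$ at which $\ell_{i_0}$ is active. At these points the affine functions

$$\ell_{i_0}-\ell_i+\eta/2\quad(i\le r),\qquad u\mapsto1\pm u_j\quad(j\le m)$$

take values in $[1/(2\kappa T),5\kappa]$.

Classify the points by $\lfloor\log_{1+\theta}f\rfloor$ for each such function $f$. The classes are cut out by $\lesssim r$ hyperplanes in $\mathbb R^m$, so there are $\lesssim r^m$ of them. For $a,a'$ in one class, $|f(a')-f(a)|\le\theta f(a)$. With $w=(a'-a)/\theta$, this gives $f(a\pm w)\ge0$ for every $f$. Hence $a\pm w\in U$ and

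$$\Phi(a\pm w)\le\ell_{i_0}(a\pm w)+\eta/2,$$

so $w\in M_\eta(a)$. Each class therefore contains at most one point of $Y$. Summing over $i_0$ proves the second claim. □

## References

[1] M. Krstić and H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, *Automatica* **36**(4) (2000) 595–601.

[2] Y. Tan, D. Nešić, I. M. Mareels and A. Astolfi, On global extremum seeking in the presence of local extrema, *Automatica* **45**(1) (2009) 245–251.

[3] S. Z. Khong, D. Nešić, Y. Tan and C. Manzie, Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems, *Automatica* **49**(9) (2013) 2720–2733.

[4] W. H. Moase and C. Manzie, Semi-global stability analysis of observer-based extremum-seeking for Hammerstein plants, *IEEE Trans. Autom. Control* **57**(7) (2012) 1685–1695.

[5] R. Kleinberg, A. Slivkins and E. Upfal, Multi-armed bandits in metric spaces, in *Proc. 40th ACM Symp. Theory of Computing* (2008).

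[6] T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan, Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives, arXiv:2609.18678 (2026).

[7] X.-M. Chen, C. Gao and Y. Tan, Discrete-time extremum-seeking control for nonconvex MISO Hammerstein systems using stochastic dithers, *Unmanned Syst.* **14**(3) (2026) 669–688.

[8] R. Horst and N. V. Thoai, DC programming: Overview, *J. Optim. Theory Appl.* **103** (1999) 1–43.

[9] R. Astudillo and P. I. Frazier, Bayesian optimization of composite functions, in *Proc. 36th Int. Conf. Machine Learning* (2019).

[10] M. Simchowitz, K. Jamieson, J. W. Suchow and T. L. Griffiths, Adaptive sampling for convex regression, arXiv:1808.04523 (2018).

[11] S. Arya, G. D. da Fonseca and D. M. Mount, Optimal approximate polytope membership, in *Proc. 28th ACM-SIAM Symp. Discrete Algorithms* (2017); arXiv:1612.01696.

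[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[13] B. Awerbuch and R. Kleinberg, Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches, in *Proc. 36th ACM Symp. Theory of Computing* (2004).

[14] J. G. Wendel, A problem in geometric probability, *Math. Scand.* **11** (1962) 109–111.

[15] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974) 227–236.

[16] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II* (Springer, 1993).

[17] T. Bonnesen and W. Fenchel, *Theory of Convex Bodies* (BCS Associates, 1987).
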